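\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\f}{\mathbf f}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bde}{\boldsymbol\delta}
\newcommand{\one}{\mathbf 1}

\title{Side constraints alone can force full knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the theorem of D\'iaz-Pach\'on, Gallegos, H\"ossjer and Rao on the fundamental limits of knowledge. An agent who must identify the true world among $d$ candidates, by maximum entropy updating on binary features, needs exactly $\lceil\log_2 d\rceil$ features. The original proof derives a Gibbs distribution, maximizes its exponent and passes to a limit. We observe instead that the side constraints admit only one distribution, the point mass at the true world, so that nothing remains to be optimized. The Gibbs form of the theorem follows from one substitution. The proof applies to every strictly positive prior. We also obtain the same authors' six-part theorem on discernment from a single equivalence.
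\end{abstract}

\section{Introduction}

\subsection{Learning and knowledge acquisition}

An agent can be sure of a true proposition without knowing why it is true. H\"ossjer, D\'iaz-Pach\'on and Rao \cite{HDR} made this distinction precise in their theory of learning and knowledge acquisition (LKA). There, beliefs are a probability distribution on a set of possible worlds. Full learning is certainty of the correct truth value, and full knowledge acquisition (KA) is certainty of the true world itself.

D\'iaz-Pach\'on, Gallegos, H\"ossjer and Rao \cite{DGHR} studied agents who see the world only through $n$ features. Their central finding, that too few features rule out full KA, is made sharp in \cite[Theorem 4.1]{DGHR}, entitled \emph{Fundamental limits of knowledge}: with $d$ worlds and binary features, the threshold is $n=\lceil\log_2 d\rceil$. We take this as their main theorem. We also reprove their general result on discernment \cite[Theorem 2.4]{DGHR}.

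\subsection{Separating systems and exponential families}

The number $\lceil\log_2 d\rceil$ is classical. It is the least size of a family of sets that separates $d$ points, the starting point of the search theory of R\'enyi \cite{Renyi} and Katona \cite{Katona}. What has to be added is that separation of the worlds is exactly what allows the posterior to be any given point mass.

The only proof of the theorem that we know of is the one in the supplement to \cite{DGHR}. It starts from the Gibbs form of the posterior, which is motivated there by Lagrange multipliers. It then codes the worlds by binary expansions, gives the features coefficients $\pm\lambda$, expresses the exponent of each world through sets of digit positions, locates the unique largest exponent, and lets $\lambda\to\infty$. A similar limit appears in \cite[Example 6]{Montufar}. One could also appeal to the description of the closure of an exponential family by the faces of a polytope; see \cite{BN} and \cite[Proposition 8]{RKA}. That route contains the same limit, together with some convex geometry.

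\subsection{The novelties of this article}

The proof in \cite{DGHR} is already elementary. Our contribution is to remove its computation.
\begin{description}[nosep]
\item[(i)] We read full KA off the side constraints. A binary variable with mean $0$ or $1$ is almost surely constant, so the constraints leave only one distribution. This needs no multipliers, exponents or limits, and it shows that full KA is attained exactly.
\item[(ii)] For the Gibbs form of the statement, we write the Gibbs factor as the probability of an outcome of $n$ coin tosses, and then make the coins deterministic.
\item[(iii)] We derive the six assertions on discernment by looking at one cell of a partition.
\end{description}

The tools are not new. Behind (i) lies the fact that conditioning is the case of maximum entropy updating in which an event is given probability one \cite{Williams}. The coins in (ii) are an instance of the monomial parametrization of an exponential family; see \cite{GMS} and \cite[Section 2.3]{RKA}. The counting step and the converse for Gibbs distributions are essentially those of \cite{DGHR}. None of the cited results is used in our proofs.

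\subsection{Organization of article}

Section \ref{Sec:LK} gives the definitions and the result on discernment. Section \ref{Sec:Post} recalls the two descriptions of the posterior, Section \ref{Sec:Main} states the main theorem, and Section \ref{Sec:Disc} discusses it. All proofs are in the Supplement at the end of the article.

\section{Learning and knowledge}\label{Sec:LK}

Let $(\X,\F)$ be a measurable space of possible worlds in which singletons are measurable, and let $x_0\in\X$ be the true world. A proposition $p$ is represented by the set $\sT\in\F$ of worlds where it holds. The agent has a prior $\bP_0$ and a posterior $\bP$, with densities $P_0$ and $P$ relative to a common reference measure.

\begin{definition}[{\cite[Definitions 2.2 and 2.3]{DGHR}}]
There is \textbf{full learning} of $p$ if $\bP(\sT)=\one_\sT(x_0)$, and \textbf{full KA} about $p$ if $\bP$ is the point mass $\bde_{x_0}$.
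\end{definition}

The second condition does not involve $p$. Hence full KA holds for all propositions or for none.

The agent's \emph{discernment} is described by a countable measurable partition $\PP$ of $\X$, whose members we call cells. We assume that every cell has positive prior probability and that $P_0$ is constant on every cell. A posterior is \emph{admissible} if its density is also constant on every cell. These assumptions are all part of the setting of \cite[Theorem 2.4]{DGHR}, whose conclusions are items i--vi below.

\begin{theorem}\label{Th:Disc}
Let $\sB\in\F$. Some admissible posterior satisfies $\bP(\sB)=1$ if and only if $\bP_0(\sA\setminus\sB)=0$ for some cell $\sA$. In particular, the following hold for admissible posteriors.
\begin{enumerate}[nosep,label=\roman*.]
\item If $\bP_0(\sA\setminus\sT)>0$ for all cells $\sA$, then $\bP(\sT)<1$, so a true $p$ cannot be fully learned.
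\item If some cell lies in $\sT$, one can choose $x_0\in\sT$ and $\bP$ with $\bP(\sT)=1$.
\item If $\bP_0(\sA\cap\sT)>0$ for all cells $\sA$, then $\bP(\sT)>0$, so a false $p$ cannot be fully learned.
\item If some cell is disjoint from $\sT$, one can choose $x_0\notin\sT$ and $\bP$ with $\bP(\sT)=0$.
\item If the cell $\sA$ containing $x_0$ has $\bP_0(\sA\setminus\{x_0\})>0$, then $\bP(\{x_0\})<1$, so full KA fails.
\item If $\{x_0\}$ is a cell, one can choose $\bP=\bde_{x_0}$.
\end{enumerate}
\end{theorem}

\section{Maximum entropy and Gibbs posteriors}\label{Sec:Post}

From now on, $\X$ has $d<\infty$ elements and $\bP_0$ is any prior with $P_0(x)>0$ for all $x$. The proof in \cite{DGHR} uses the uniform prior. Subsets $\sA_1,\ldots,\sA_n$ of $\X$ define binary features $f_i=\one_{\sA_i}$, which we collect in the map
\[
\f=(f_1,\ldots,f_n):\X\to\{0,1\}^n .
\]
Data supply a vector $\bmu$ of expected features. The posterior is defined in \cite[(10)--(11)]{DGHR} as the distribution $\bP_{\bmu}$ that solves
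\begin{equation}\label{Maxent}
\text{minimize}\quad \sum_x Q(x)\log Q(x)-\sum_x Q(x)\log P_0(x)
\quad\text{subject to}\quad \bQ(\sA_i)=\mu_i \ \text{ for all } i,
\end{equation}
where $0\log 0=0$. It is then represented there as a Gibbs distribution $\bQ_{\bla}$, with
\begin{equation}\label{Gibbs}
Q_{\bla}(x)\propto P_0(x)\,e^{\bla\cdot\f(x)},\qquad \bla=(\lambda_1,\ldots,\lambda_n)\in\mathbb R^n .
\end{equation}
We prove the theorem for both descriptions, without using any relation between them.

\begin{remark}
For $d\ge2$, no finite $\bla$ gives a point mass, because \eqref{Gibbs} is strictly positive. The constants in \cite[Theorem 4.1]{DGHR} must therefore be allowed to tend to $\pm\infty$, as they do in the original proof. No such convention is needed for \eqref{Maxent}.
\end{remark}

\section{Fundamental limits of KA for binary features}\label{Sec:Main}

A small example displays both halves of the argument.

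\begin{example}[Three cities]\label{Ex}
In a variant of \cite[Example 2]{DGHR}, a subject lives in one of three cities $a,b,c$, and the prior is uniform. The northern cities are $\sA_1=\{b,c\}$, the coastal ones are $\sA_2=\{c\}$, and $x_0=b$. Correct data give the constraints $Q(b)+Q(c)=1$ and $Q(c)=0$. Only $\bde_b$ satisfies them, so entropy plays no part. Without the second feature, mass can move freely between $b$ and $c$. Maximum entropy then splits it evenly, and full KA fails.
\end{example}

The general result, which contains \cite[Theorem 4.1]{DGHR}, is as follows.

\begin{theorem}[Fundamental limits of knowledge]\label{Th:Main}
Let $\X$ have $d$ elements, and let the prior be strictly positive.
\begin{enumerate}[label=\roman*.]
\item If $n\ge\lceil\log_2 d\rceil$, there are sets $\sA_1,\ldots,\sA_n$ that allow full KA about every proposition, whichever world $x_0$ is true. Namely, $\bP_{\f(x_0)}=\bde_{x_0}$. Also, $\bQ_{\bla}\to\bde_{x_0}$ when $\lambda_i\to+\infty$ for each $i$ with $x_0\in\sA_i$ and $\lambda_i\to-\infty$ for each other $i$.
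\item If $n<\lceil\log_2 d\rceil$, then for any sets $\sA_1,\ldots,\sA_n$ there is a world $x_0$ for which full KA is impossible. Namely, $P(x_0)\le1/2$ for every posterior of the form \eqref{Maxent} or \eqref{Gibbs}, and hence for every limit of such posteriors.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{Sec:Disc}

\subsection{Summary}

The threshold $\lceil\log_2 d\rceil$ decides whether $\f$ can be injective. If $\f$ is injective, correct feature values leave the agent only one possible belief. If it is not, two worlds look alike, and the one that is no more probable under the prior can never overtake the other.

\subsection{Extensions}

The proof that $\bP_{\f(x_0)}=\bde_{x_0}$ never looks at the objective in \eqref{Maxent}. It therefore applies to every updating rule that respects the side constraints.

The same reasoning shows why the lower bound depends on the features being binary. On $\X=\{1,\ldots,d\}$, take the two features $x$ and $x^2$. Constraining their means to be $x_0$ and $x_0^2$ forces variance zero, and hence full KA, for every $d$. This choice of features is known; see \cite[Example 23]{RKA} and, for a continuous version, \cite[Example 4]{DGHR}.

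\section*{Supplement: proofs of results}

\subsection*{Proof of the result from Section \ref{Sec:LK}}

\begin{proof}[Proof of Theorem \ref{Th:Disc}]
Suppose that $\bP$ is admissible and $\bP(\sB)=1$. As $\PP$ is countable, some cell $\sA$ has $\bP(\sA)>0$. Both densities are positive constants on $\sA$, so $\bP(\sA\setminus\sB)=0$ implies $\bP_0(\sA\setminus\sB)=0$. Conversely, if $\bP_0(\sA\setminus\sB)=0$ for a cell $\sA$, then $\bP_0(\,\cdot\mid\sA)$, the Bayes posterior for the likelihood $\one_\sA$, is admissible and gives $\sB$ probability one.

Now take $\sB=\sT$ for i--ii, $\sB=\X\setminus\sT$ for iii--iv, and $\sB=\{x_0\}$ for v--vi. In ii and iv, choose $x_0$ in the given cell. In v, note that each cell $\sA'$ not containing $x_0$ has $\bP_0(\sA'\setminus\{x_0\})=\bP_0(\sA')>0$.
\end{proof}

\subsection*{Proof of the result from Section \ref{Sec:Main}}

After the first paragraph, the two descriptions of the posterior are treated independently. A reader who adopts one of them may skip the other.

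\begin{proof}[Proof of Theorem \ref{Th:Main}]
Choosing the sets $\sA_i$ is the same as choosing a map $\f:\X\to\{0,1\}^n$. In case i we have $d\le2^n$, and we take $\f$ injective. In case ii we have $d>2^n$, so two distinct worlds satisfy $\f(x_0)=\f(y)$. We name them so that $P_0(x_0)\le P_0(y)$. It then suffices to show $P(x_0)\le P(y)$.

\medskip\noindent
\emph{The posterior \eqref{Maxent}.} In case i, the constraints $\bQ(\sA_i)=f_i(x_0)\in\{0,1\}$ say that $\f=\f(x_0)$ with $\bQ$-probability one. Since $\f$ is injective, their only solution is $\bQ=\bde_{x_0}$.

In case ii, if $P(x_0)>P(y)$, replace these two masses by their average. This preserves the constraints, strictly lowers $\sum P\log P$ by strict convexity, and does not lower $\sum P\log P_0$. Thus $\bP$ is not a minimizer.

\medskip\noindent
\emph{The posterior \eqref{Gibbs}.} Let $Y\in\{0,1\}^n$ record $n$ independent coin tosses with success probabilities $q_i=e^{\lambda_i}/(1+e^{\lambda_i})$. Dividing \eqref{Gibbs} by $\prod_i(1+e^{\lambda_i})$ gives
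\[
Q_{\bla}(x)\propto P_0(x)\Pr\{Y=\f(x)\},
\]
whose right side is continuous in $q\in[0,1]^n$. In case i, the stated limit is $q=\f(x_0)$. There $Y=\f(x_0)$ almost surely, so the right side is positive at $x_0$ and zero elsewhere. Hence $\bQ_{\bla}\to\bde_{x_0}$. In case ii, $Q_{\bla}(x_0)/Q_{\bla}(y)=P_0(x_0)/P_0(y)\le1$.
\end{proof}

\end{document}
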